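# A Sharp Stability Threshold for Distributed Learning via Replayed Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ sparsification with error feedback shortens the messages of distributed training. Lazy aggregation reduces their number by letting the server replay the last message of a silent worker. The SASG method of Deng, Li, Sun and Lu combines the two. We ask when such a replay is safe, and we find a sharp threshold. Let $D$ be the maximum delay, and let the losses be strongly convex with condition number $\kappa$ and a common minimizer. If $(\sqrt D-1)(\sqrt\kappa-1)<2$, SASG with a small learning rate converges linearly under every upload schedule. If the product exceeds $2$, there are noiseless quadratics on which SASG, with its own selection rule, diverges exponentially for every small learning rate. Each ingredient converges alone on these problems, and discounting stale messages only moves the threshold. A two-worker example also contradicts the original convergence theorem. Finally, we change the workers so that the same server attains the rate of SGD with linear speedup, under any sample-dependent upload rule and without bounded gradients.

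## I. Introduction

Many distributed learning tasks take the form

$$
\min_{\omega\in\mathbb R^d}F(\omega):=\frac1M\sum_{m=1}^M F_m(\omega),\qquad F_m(\omega):=\mathbb E\,f_m(\omega;\xi_m),\tag{1}
$$

where only worker $m$ can draw the samples $\xi_m$. A parameter server broadcasts the model, and the workers upload gradient information. One can make these uploads cheaper by sending only the $k$ largest entries of a buffer and keeping the rest for later. One can also skip some uploads and have the server use the previous message again.

SASG [1] does both. Its distinctive feature is that the server remembers just one $k$-sparse message per worker. That message, however, is not an estimate of the current gradient. It holds the accumulated gradient of a few coordinates, and error feedback expects it to be applied exactly once. This raises a question: *when is it safe to replay an error-compensated sparse message?*

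We show that replay acts as a hidden diagonal preconditioner, different for each worker, and we determine how much of it the method can tolerate.

**Contributions.**

- We prove that the stability threshold for the condition number is exactly $\big((\sqrt D+1)/(\sqrt D-1)\big)^2$ (Theorems 1 and 2). This is about $34$ for $D=2$, and about $3.7$ for the value $D=10$ used in [1]. The result extends to every staleness discount.
- We give a two-worker problem that satisfies the assumptions of [1, Theorem 1] and on which SASG sends the loss to infinity (Proposition 1).
- We give a replay-aware method with the same server and the same message size. It converges on heterogeneous nonconvex problems under every nonanticipating upload rule with delay at most $D$ (Theorem 3).

**Notation.** The norm $\|\cdot\|$ is Euclidean, and a bar denotes an average over workers. The operator $\mathcal T_k$ keeps $k$ entries of largest magnitude and sets the others to zero. With $\delta:=k/d$,

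$$
\langle x,\mathcal T_k(x)\rangle=\|\mathcal T_k(x)\|^2\ge\delta\|x\|^2,\qquad \|x-\mathcal T_k(x)\|^2\le(1-\delta)\|x\|^2.\tag{2}
$$

## II. Related work

### A. Communication bit reduction

Beznosikov et al. [2] showed that distributed top-$k$ without error feedback can diverge exponentially on quadratics. They also showed that error feedback restores linear convergence when the workers share a minimizer. Berg Thomsen et al. [3] give tight rates in that regime. Our divergence occurs in the same regime, with error feedback in place.

We use the auxiliary-sequence technique of error-feedback analysis [4]. EControl [5] and momentum variants of EF21 [6] obtain linear speedup under arbitrary heterogeneity. Their workers upload at every iteration, and their servers maintain a dense gradient estimate.

### B. Communication round reduction

Lazy aggregation was introduced in [7], and SASG takes its selection rule from LASG [8]. CLAG [9] combines a lazy rule with compressed gradient differences and assumes exact gradients. LENA [10] records in an error buffer what the server applies for a silent worker. Its analysis uses its own trigger and bounded gradients. None of these analyses covers the replay performed in [1].

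Wang et al. [11] observed that worker-dependent preconditioners can move the limit point of federated optimization. Our threshold constant is classical in matrix theory, where it governs the positivity of $AB+BA$ for positive definite $A,B$ [12], [13]. Lemma 2 is a version of that fact. Our contribution is to find the preconditioners inside SASG and to show that its deterministic rule can realize the worst ones forever.

## III. Algorithm development

### A. Motivation and challenges

We follow [1, Algorithm 1]. Let $\mathcal M^t$ be the set of workers that upload at iteration $t$. A schedule is *admissible* if everyone uploads at $t=0$ and each worker's consecutive uploads are at most $D$ iterations apart. Starting from $e_m^0=0$, a worker in $\mathcal M^t$ computes

$$
g_m^t=e_m^t+\gamma\nabla f_m(\omega^t;\xi_m^t),\qquad u_m^t=\mathcal T_k(g_m^t),\qquad e_m^{t+1}=g_m^t-u_m^t,
$$

and sends $u_m^t$. A silent worker keeps $e_m^{t+1}=e_m^t$. If $s_m(t)\le t$ is the latest upload time of worker $m$, the server sets

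$$
\omega^{t+1}=\omega^t-\frac1M\sum_m\rho_{t-s_m(t)}\,u_m^{s_m(t)}.
$$

The original method has $\rho_j=1$ for all $j$. We allow any staleness discount with $\rho_0=1$ and $\rho_j\in[0,1]$, and define the *replay gain*

$$
R:=\rho_0+\dots+\rho_{D-1}\in[1,D].
$$

Thus $R=D$ in [1], while $R=1$ means that nothing is replayed.

The selection rule has weights $\theta_j=\alpha_j/M^2$. A worker whose last upload was $\tau<D$ iterations ago stays silent exactly when

$$
\|\nabla f_m(\omega^t;\xi_m^t)-\nabla f_m(\omega^{t-\tau};\xi_m^t)\|^2\le\sum_{j=1}^D\theta_j\|\omega^{t+1-j}-\omega^{t-j}\|^2,\tag{3}
$$

where $\omega^t:=\omega^0$ for $t<0$.

The analysis in [1] uses $e_m^{t+1}=e_m^{t-\tau}$ for silent workers, whereas the algorithm gives $e_m^{t+1}=e_m^{t-\tau+1}$. The difference matters. A message receives a total weight between $1$ and $R$, and this weight depends on how the model moves after it is sent. Some coordinates can therefore be favored indefinitely, however small $\gamma$ is.

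### B. Replay-aware method

Our repair keeps the original server, with $\rho_j=1$, and makes three changes at the workers.

1. Every gradient and every replay is entered in the buffer, as in [10].
2. Messages are divided by $2D$, so that replay cannot overshoot. A related damping appears in [5].
3. Each worker subtracts a control variate. As in [14], these variates sum to zero, so the server does not need them.

> **Algorithm 1: Replay-aware SASG.**
> Set $e_m^0=h_m^0=0$ and $\eta=\delta/(192D)$. For $t=0,1,\dots$:
>
> 1. Each worker forms $p_m^t=e_m^t+\gamma\big(\nabla f_m(\omega^t;\xi_m^t)-h_m^t\big)$.
> 2. If $m\in\mathcal M^t$, it uploads $u_m^t=\mathcal T_k(p_m^t)/(2D)$. Otherwise $u_m^t=u_m^{t-1}$.
> 3. The server broadcasts $\omega^{t+1}=\omega^t-\bar u^t$.
> 4. Each worker sets $e_m^{t+1}=p_m^t-u_m^t$ and $h_m^{t+1}=h_m^t+\frac\eta\gamma(u_m^t-\bar u^t)$.

A worker reads $\bar u^t$ from two consecutive broadcasts, so no communication is added.

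## IV. Theoretical analysis

### A. Assumptions

The threshold is stated under Assumption 1. The analysis of Algorithm 1 uses only Assumptions 2 and 3.

**Assumption 1 (Strong convexity).** Every $f_m(\cdot;\xi)$ is $\mu$-strongly convex and $L$-smooth. At the minimizer $\omega^*$ of $F$, we have $\|\nabla f_m(\omega^*;\xi)\|\le\zeta$ for all $m$ and $\xi$.

**Assumption 2 (Smoothness).** Every $F_m$ is $L$-smooth, and $\Delta:=F(\omega^0)-\inf F<\infty$.

**Assumption 3 (Noise).** Given everything before iteration $t$, the vectors $n_m^t:=\nabla f_m(\omega^t;\xi_m^t)-\nabla F_m(\omega^t)$ are independent across workers, have mean zero, and have second moments at most $\sigma^2$. The set $\mathcal M^t$ may depend on all samples up to and including iteration $t$.

We write $\kappa:=L/\mu$ and

$$
\kappa_R:=\Big(\frac{\sqrt R+1}{\sqrt R-1}\Big)^2,\qquad \lambda:=\frac{\mu(\sqrt R+1)^2-L(\sqrt R-1)^2}{2(R+1)}\le\mu,
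$$

with $\kappa_1=\infty$. The conditions $\lambda>0$, $\kappa<\kappa_R$ and $(\sqrt R-1)(\sqrt\kappa-1)<2$ are equivalent.

### B. Technical lemmas

The first lemma gives the correct auxiliary sequence for SASG. Its matrices depend on the future of the run, so we use it only pathwise.

**Lemma 1.** *For any run of SASG with an admissible schedule, there are diagonal matrices $I\preceq W_m^t\preceq RI$ such that the sequence*

$$
\nu^0=\omega^0,\qquad\nu^{t+1}=\nu^t-\frac\gamma M\sum_{m\in\mathcal M^t}W_m^t\nabla f_m(\omega^t;\xi_m^t)
$$

*satisfies $\|\omega^{t+1}-\nu^{t+1}\|\le\frac RM\sum_m\|g_m^{s_m(t)}\|$. If $k=d$, every $W_m^t$ is a multiple of $I$.*

Below the threshold, such matrices cannot turn a gradient step away from the minimizer.

**Lemma 2.** *Let $f$ be $\mu$-strongly convex and $L$-smooth, let $I\preceq W\preceq RI$, and suppose $\lambda>0$. Then*

$$
\langle x-y,\,W(\nabla f(x)-\nabla f(y))\rangle\ge\lambda\|x-y\|^2 .
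$$

The next two lemmas concern Algorithm 1. For a family $x=(x_m^t)$, put $\|x\|_T^2:=\frac1{MT}\sum_{t<T}\sum_m\mathbb E\|x_m^t\|^2$. Let $y_m^t:=\nabla F_m(\omega^t)-h_m^t$ and

$$
G:=\|\nabla F(\omega)\|_T,\quad E:=\|e\|_T,\quad Y:=\|y\|_T,\quad \zeta_0^2:=\frac1M\sum_m\|\nabla F_m(\omega^0)-\nabla F(\omega^0)\|^2.
$$

**Lemma 3.** *Under Assumptions 2 and 3, every admissible schedule gives*

$$
E\le\gamma\Big(\frac Y{8\eta}+\frac{2\sigma}{\sqrt\eta}\Big).
$$

**Lemma 4.** *Under the same assumptions, if $\gamma L\le\eta$, then*

$$
Y\le2G+2\sqrt\eta\,\sigma+\frac{\zeta_0}{\sqrt{\eta T}}+\frac{4\eta}\gamma E.
$$

### C. Main results

**Theorem 1 (Stability below the threshold).** *Let Assumption 1 hold with $\kappa<\kappa_R$, and let $0<\gamma\le\lambda\delta/(60DRL^2)$. For every sample sequence and every admissible schedule, SASG satisfies*

$$
\|\omega^t-\omega^*\|\le2\exp\Big(-\frac{\gamma\lambda t}{4D}\Big)\|\omega^0-\omega^*\|+\frac{8R\zeta}\lambda .
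$$

*If $k=d$, the same holds for every $\kappa$, with $\lambda$ replaced by $\mu$.*

**Theorem 2 (Divergence above the threshold).** *Fix $k\ge1$, a discount with $R>1$, and $0<\mu<L$ with $\kappa>\kappa_R$. Fix any $\theta_1,\dots,\theta_D>0$ with $\sum_j\theta_j<\mu^2$. There are $M$, $d$, deterministic losses*

$$
f_m(\omega)=\tfrac12\omega^\top A_m\omega,\qquad\mu I\preceq A_m\preceq LI,
$$

*a nonempty open cone of initial points, and constants $\varphi,\gamma_0>0$ with the following property. For every initial point in the cone and every $0<\gamma\le\gamma_0$, SASG with rule (3) satisfies*

$$
\|\omega^t\|\ge\tfrac12(1+\gamma\varphi/2)^{t/D}\|\omega^0\|\qquad\text{for all }t.
$$

**Remark 1.** The instability needs both ingredients. On the problems of Theorem 2 we have $\zeta=0$, so Theorem 1 gives linear convergence if either replay is removed ($R=1$) or sparsification is removed ($k=d$). On the other hand, any positive weight on stale messages makes $\kappa_R$ finite.

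**Remark 2.** Multiplying the losses by $c$, the weights by $c^2$ and the learning rate by $1/c$ leaves the iterates unchanged. Hence, for every $\kappa>\kappa_R$, every fixed choice of positive $\alpha_1,\dots,\alpha_D$ has a divergent instance. The experiments of [1] instead take $\alpha_j\propto1/\gamma$. Once all $\theta_j\ge DL^2$, condition (3) always holds, uploads are periodic, and all messages receive the same weight.

**Theorem 3 (Replay-aware convergence).** *Let Assumptions 2 and 3 hold, and let $0<\gamma\le\eta/(2L)$. Under every admissible schedule, Algorithm 1 satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\omega^t)\|^2\le\frac{3\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}M+\frac{100L^2\gamma^2\sigma^2}\eta+\frac{\zeta_0^2}{16\eta T}.
$$

*For a suitable $\gamma$, the right side is*

$$
\mathcal O\bigg(\sqrt{\frac{L\Delta\sigma^2}{MT}}+\Big(\frac{L\Delta\sigma\sqrt{D/\delta}}T\Big)^{2/3}+\frac{D(L\Delta+\zeta_0^2)}{\delta T}\bigg).
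$$

**Remark 3.** Theorem 3 covers rule (3), although that rule inspects the current sample. It allows the noise excluded in [9] and drops the gradient bound of [10], and it does not depend on a particular trigger. For $D=1$, the factor $\delta^{-1/2}$ in the middle term compares with $\delta^{-2}$ in [5]. We claim no improvement over the momentum methods of [6] in that case.

## V. Proofs

### A. Proof of Lemma 1

A message used for $j$ iterations has total weight $\rho_0+\dots+\rho_{j-1}\in[1,R]$. Let $(W_m^t)_{ii}$ be the total weight of the first message of worker $m$ that is sent at a time $\ge t$ and selects coordinate $i$. If there is no such message, set it to $1$. For $k=d$ these weights do not depend on $i$.

An entry added to the buffer stays there until its coordinate is selected, and then leaves in full. Therefore

$$
\gamma\sum_{s\le t:\,m\in\mathcal M^s}W_m^s\nabla f_m(\omega^s;\xi_m^s)
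$$

equals $W_m^{t+1}e_m^{t+1}$ plus the sum of the messages sent up to time $t$, each multiplied by its total weight. In forming $\omega^{t+1}$, the server has applied all of these weighted messages, except for a remaining weight $c_m\in[0,R-1]$ on the latest one. Thus

$$
\omega^{t+1}-\nu^{t+1}=\frac1M\sum_m\big(c_mu_m^{s_m(t)}+W_m^{t+1}e_m^{t+1}\big).
$$

The vectors $u_m^{s_m(t)}$ and $e_m^{t+1}$ have disjoint supports and sum to $g_m^{s_m(t)}$. The bound follows. ∎

### B. Proof of Lemma 2

Put $z=x-y$. Since $\langle(W-I)z,(RI-W)z\rangle\ge0$,

$$
(R+1)\langle z,Wz\rangle\ge\|Wz\|^2+R\|z\|^2\ge2\sqrt R\,\|z\|\|Wz\|.
$$

Co-coercivity of the gradient of $f-\frac\mu2\|\cdot\|^2$ gives $\nabla f(x)-\nabla f(y)=\frac{L+\mu}2z+w$ with $\|w\|\le\frac{L-\mu}2\|z\|$. The inner product in the lemma is therefore at least

$$
\Big(\frac{(L+\mu)\sqrt R}{R+1}-\frac{L-\mu}2\Big)\|z\|\|Wz\|=\lambda\|z\|\|Wz\|\ge\lambda\|z\|^2.\qquad∎
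$$

### C. Proof of Lemma 3

Fix a worker and drop its index. Put $H=8D/\delta=1/(24\eta)$. Let $s\le t$ be its latest upload time, so that $t-s<D$ and $u:=u^t=\mathcal T_k(p^s)/(2D)$. Then

$$
p^t=p^s-(t-s)u+r^t,\qquad r^t:=\gamma\sum_{j=s+1}^t(y^j+n^j).
$$

By (2), $\langle p^s,u\rangle=2D\|u\|^2$. Hence

$$
\|p^t\|^2-\|e^{t+1}\|^2=(4D-2(t-s)-1)\|u\|^2+2\langle r^t,u\rangle\ge D\|u\|^2-\frac{\|r^t\|^2}D.
$$

Also $\|p^s-(t-s)u\|\le\|p^s\|\le2D\|u\|/\sqrt\delta$, so $\|p^t\|^2\le HD\|u\|^2+2\|r^t\|^2$. On every sample path we obtain

$$
\|e^{t+1}\|^2\le\Big(1-\frac1H\Big)\|p^t\|^2+\frac5{4D}\|r^t\|^2.\tag{4}
$$

The vector $p^t=e^t+\gamma y^t+\gamma n^t$ does not involve the upload decision at time $t$. Assumption 3 and Young's inequality give

$$
\Big(1-\frac1H\Big)\mathbb E\|p^t\|^2\le\Big(1-\frac1{2H}\Big)\mathbb E\|e^t\|^2+2H\gamma^2\,\mathbb E\|y^t\|^2+\gamma^2\sigma^2.
$$

The time $s$ may be correlated with the noise. However, $\sum_{j=s+1}^tn^j$ is a difference of two partial sums over the deterministic window $\max(0,t-D+1)\le j\le t$. By Doob's $L^2$ maximal inequality, its second moment is at most $16D\sigma^2$. Applying Cauchy–Schwarz to the terms $y^j$, we get $\|r\|_T^2\le2\gamma^2(D^2Y^2+16D\sigma^2)$.

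Now average (4) over $t$ and $m$, using $e^0=0$:

$$
\frac{E^2}{2H}\le\gamma^2\big((2H+\tfrac52D)Y^2+41\sigma^2\big).
$$

Since $D\le H/8$, this yields $E\le\gamma(3HY+\sqrt{82H}\,\sigma)$, which implies the claim. ∎

### D. Proof of Lemma 4

The control update preserves $\bar h^t=0$. Hence $\nu^t:=\omega^t-\bar e^t$ satisfies

$$
\nu^{t+1}=\nu^t-\gamma\big(\nabla F(\omega^t)+\bar n^t\big).\tag{5}
$$

Write $\check x_m=x_m-\bar x$. This centering does not increase $\|\cdot\|_T$. Put $q_m^t=\nabla F_m(\omega^t)-\nabla F(\omega^t)$ and $\tilde h^t=h^t+\frac\eta\gamma\check e^t$. The messages cancel in the update of $\tilde h$, leaving

$$
\tilde h^{t+1}=(1-\eta)\tilde h^t+\eta\Big(q^t+\check n^t+\frac\eta\gamma\check e^t\Big),\qquad\tilde h^0=0.
$$

With $w_j=\eta(1-\eta)^{j-1}$ and $(t-j)_+=\max(t-j,0)$, it follows that

$$
q^t-h^t=(1-\eta)^tq^0+\sum_{j\ge1}w_j\big(q^t-q^{(t-j)_+}\big)-\sum_{j=1}^tw_j\check n^{t-j}+\frac\eta\gamma\Big(\check e^t-\sum_{j=1}^tw_j\check e^{t-j}\Big).
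$$

In the norm $\|\cdot\|_T$, the first term is at most $\zeta_0/\sqrt{\eta T}$. The third is at most $\sqrt\eta\,\sigma$, because martingale differences are orthogonal and $\sum w_j^2\le\eta$. The fourth is at most $2\eta E/\gamma$. For the second, smoothness and (5) give

$$
\|q^t-q^{(t-j)_+}\|_T\le L\|\omega^t-\omega^{(t-j)_+}\|_T\le L\big(2E+\gamma jG+\gamma\sqrt j\,\sigma\big).
$$

Since $\sum jw_j=1/\eta$, $\sum\sqrt j\,w_j\le1/\sqrt\eta$ and $\gamma L\le\eta$, the second term is at most $2\eta E/\gamma+G+\sqrt\eta\,\sigma$. Finally, $y^t=\nabla F(\omega^t)+q^t-h^t$, and the bounds add up to the claim. ∎

### E. Proof of Theorem 1

Translate so that $\omega^*=0$. Put $\chi_t=|\mathcal M^t|/M$ and

$$
\Phi_t=\|\omega^0\|\prod_{s<t}\Big(1-\frac{\gamma\lambda\chi_s}4\Big)+\frac{4R\zeta}\lambda .
$$

For the sequence $\nu^t$ of Lemma 1, we prove by induction that

$$
\|\nu^t\|\le\Phi_t,\qquad\|\omega^t-\nu^t\|\le15\gamma RL\Phi_t/\delta.\tag{6}
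$$

Both hold at $t=0$. Since $R\le D$, we have $\gamma R^2L^2\le\lambda\delta/60$. Thus (6) implies

$$
RL\|\omega^t-\nu^t\|\le\lambda\Phi_t/4,\qquad\|\omega^t\|\le2\Phi_t,\qquad\|\nabla f_m(\omega^t;\xi)\|\le3L\Phi_t.
$$

Assume (6) up to time $t$. For a sample loss $f$ and $W=W_m^t$, Lemma 2 gives

$$
\|x-\gamma W(\nabla f(x)-\nabla f(0))\|^2\le(1-2\gamma\lambda+\gamma^2R^2L^2)\|x\|^2\le(1-\gamma\lambda/2)^2\|x\|^2.
$$

Write $\nu^{t+1}$ as an average over workers, in which silent workers contribute $\nu^t$. Applying the last inequality at $x=\nu^t$,

$$
\|\nu^{t+1}\|\le\Big(1-\frac{\gamma\lambda\chi_t}2\Big)\Phi_t+\gamma\chi_tR\big(L\|\omega^t-\nu^t\|+\zeta\big)\le\Big(1-\frac{\gamma\lambda\chi_t}4\Big)\Phi_t+\gamma\chi_tR\zeta=\Phi_{t+1}.
$$

Next, list the upload times of worker $m$ up to $t$ as $s_0>s_1>\cdots$. We have $t+1-s_j\le(j+1)D$ and $(1-\gamma\lambda/4)^{-D}\le1+\delta/4$. Hence $\Phi_{s_j}\le(1+\delta/4)^{j+1}\Phi_{t+1}$. By (2),

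$$
\|g_m^{s_0}\|\le3\gamma L\Phi_{t+1}\sum_{j\ge0}(1-\delta/2)^j(1+\delta/4)^{j+1}\le15\gamma L\Phi_{t+1}/\delta.
$$

Lemma 1 completes the induction. Admissibility gives $\sum_{s<t}\chi_s\ge t/D$, so $\|\omega^t\|\le2\Phi_t$ proves the theorem.

If $k=d$, each $W_m^t$ is a scalar at least $1$. Strong convexity then gives the inequality of Lemma 2 with $\mu$ in place of $\lambda$, and the same proof applies. ∎

### F. Proof of Theorem 2

We arrange that many workers send the same coordinates when their messages point toward the minimizer. The model then moves quickly, and rule (3) calls for new uploads. When the messages point away, all workers send different coordinates. Their average is short, so the rule replays them for as long as it can.

**Step 1: the instance.** By the scaling in Remark 2, assume $\mu L=1$. Then $L>1$, and $\kappa>\kappa_R$ is equivalent to $2/(L+\mu)<(R-1)/(R+1)$. Choose positive integers $J,N$ such that $\beta=J/N$ and $c=1-2\beta$ satisfy

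$$
\frac2{L+\mu}<c<\frac{R-1}{R+1}.\tag{7}
$$

Then $2J<N$ and $\varphi:=R\beta-(1-\beta)>0$. Choose an integer $Q\ge9L^2D^2/\min_j\theta_j$, and set $M=NQ$ and $d=kM$.

Split the coordinates into $M$ blocks of size $k$. Index both workers and blocks by $\mathbb Z_N\times\mathbb Z_Q$. Write each *slot* $\ell\in\{1,\dots,M\}$ as $\ell=j+Ns$, with $1\le j\le N$ and $0\le s<Q$. Call the slot *long* if $j\in\{2,4,\dots,2J\}$, and *short* otherwise. For worker $m=(m_1,m_2)$, define a bijection from slots to blocks by

$$
\pi_m(\ell)=\begin{cases}(m_1+j,\ s),&\ell\text{ short},\\(m_1+j,\ s+m_2),&\ell\text{ long}.\end{cases}
$$

As $m$ varies, $\pi_m(\ell)$ is uniform over $N$ blocks for a short slot, and uniform over all $M$ blocks for a long slot.

Define a vector $a_m$ and a diagonal matrix $W_m$ block by block. On block $\pi_m(\ell)$, their entries are $1-\epsilon\ell$ and $1$ if $\ell$ is short. They are $-(1-\epsilon\ell)$ and $R$ if $\ell$ is long. Set

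$$
v=-\frac1{\varphi M}\sum_mW_ma_m,\qquad b_m=Lv-a_m,\qquad A_m=LI-\frac{b_mb_m^\top}{\langle b_m,v\rangle}.
$$

Every block is long for a fraction $\beta$ of the workers. At $\epsilon=0$, therefore, $v$ is the all-ones vector and $b_m$ has positive entries. The only eigenvalue of $A_m$ other than $L$ is then

$$
L-\frac{L^2-2Lc+1}{L-c}=\frac{Lc-1}{L-c}>\mu,
$$

where the inequality follows from (7). By continuity we can fix $\epsilon\in(0,M^{-2})$ such that $v$ and all $b_m$ have positive entries, $\mu I\preceq A_m\preceq LI$, and

$$
\mu^2(1-\epsilon M)^2>\textstyle\sum_j\theta_j.\tag{8}
$$

By construction $A_mv=a_m$. Thus $K:=-\frac1M\sum_mW_mA_m$ satisfies $Kv=\varphi v$, and all its off-diagonal entries are positive.

**Step 2: the induction.** Let $z(x)=\min_ix_i/v_i$ and $Z(x)=\max_ix_i/v_i$. Take $\omega^0$ in the cone

$$
\mathcal C=\{x:\ 0<Z(x)\le(1+\epsilon')z(x)\},
$$

which has nonempty interior. We choose $\epsilon'\in(0,1)$ small, and then $\gamma_0$ small. Implied constants depend only on the instance, and $o(1)$ stands for $\mathcal O(\epsilon'+\gamma)$.

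Let $\ell_j\in\{1,\dots,M\}$ be congruent to $j$ modulo $M$. When all workers make their $j$-th upload at a common time $t_j$, write

$$
\omega_j=\omega^{t_j},\qquad\nu_j=\omega_j-\frac1M\sum_mW_me_m^{t_j},\qquad z_j=z(\nu_j),\qquad Z_j=Z(\nu_j).
$$

We prove the following statements for every $r\ge1$.

- (a) The first $r$ uploads occur at common times. For $j<r$, worker $m$ sends block $\pi_m(\ell_j)$ at time $t_j$, and $t_{j+1}-t_j$ equals $1$ if $\ell_j$ is short and $D$ if it is long.
- (b) For $j<r$ and all $m$, $\|A_m\omega_j\|_\infty\le2z_j$.
- (c) The points $\nu_1,\dots,\nu_r$ lie in $\mathcal C$, and $z_{j+1}\ge(1+\gamma\varphi/2)z_j$ for $j<r$.

They hold for $r=1$. Assume them for $r$. By (a), the total weight of each completed message is the entry of $W_m$ on its block. Hence

$$
\nu_{j+1}=\nu_j+\gamma K\omega_j\qquad(j<r).\tag{9}
$$

Each buffer entry contains at most $M$ gradient terms. So (b) and (c) give $\omega_j=\nu_j+\mathcal O(\gamma z_j)$ for $j\le r$, and (9) gives $z_{j+1}=(1+\mathcal O(\gamma))z_j$ for $j<r$. Consequently

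$$
A_m\omega_j=z_r\big(a_m+o(1)\big)\qquad\text{for }\max(1,r-M-D)\le j\le r.\tag{10}
$$

In particular, (b) extends to $j=r$.

**Step 3: the block selected by $\mathcal T_k$.** At time $t_r$, let $n_\ell\le M$ count the gradient terms held in block $\pi_m(\ell)$ of $g_m^{t_r}$. By (10), the entries of this block have magnitude $\gamma z_rn_\ell(1-\epsilon\ell+o(1))$.

Put $n=\min(r,M)$. Slot $\ell_r$ has $n_{\ell_r}=n$. Every other slot has either $n_\ell\le n-1$, or $n_\ell=n$ and $\ell>\ell_r$. Since $n(1-\epsilon M)>n-1$, block $\pi_m(\ell_r)$ is the largest by a fixed relative margin, and it is selected.

Let $\bar u_j$ be the average message at time $t_j$. For $j\ge1$ with $r-D<j\le r$, (10) and the distribution of $\pi_m(\ell_j)$ give

$$
\|\bar u_j\|=\gamma z_r\min(j,M)\big(1-\epsilon\ell_j+o(1)\big)\cdot\begin{cases}\sqrt{k/N},&\ell_j\text{ short},\\\sqrt{k/(NQ)},&\ell_j\text{ long}.\end{cases}\tag{11}
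$$

**Step 4: the decision of rule (3).** Suppose that $\ell_r$ is short, and put $B=\gamma z_rn\sqrt{k/N}$. At time $t_r+1$, the left side of (3) is

$$
\|A_m\bar u_r\|^2\ge\mu^2\big(1-\epsilon M+o(1)\big)^2B^2.
$$

By (11), each of the last $D$ model steps has norm at most $(1+o(1))B$. So (8) shows that (3) fails, and every worker uploads.

Suppose that $\ell_r$ is long. Then $r\ge2$ and $\ell_{r-1}=\ell_r-1$ is short. Therefore $\omega^{t_r}-\omega^{t_r-1}=-\bar u_{r-1}$, and (11) gives $\|\bar u_r\|\le3\|\bar u_{r-1}\|/\sqrt Q$. Let $1\le\tau<D$, and suppose nobody has uploaded strictly between $t_r$ and $t_r+\tau$. At time $t_r+\tau$, the left side of (3) is at most

$$
L^2D^2\|\bar u_r\|^2\le\theta_{\tau+1}\|\bar u_{r-1}\|^2.
$$

The last expression is the term $j=\tau+1$ on the right side of (3). Hence every worker stays silent until the forced upload at $t_r+D$. This extends (a) and (9) to $j=r$.

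**Step 5: invariance of the cone.** Let $V=\operatorname{diag}(v)$. The matrix $V^{-1}KV$ has row sums $\varphi$ and off-diagonal entries at least some $p>0$. For small $\gamma$, all entries of $I+\gamma V^{-1}KV$ are at least $\gamma p$. Since $\nu_{r+1}=(I+\gamma K)\nu_r+\mathcal O(\gamma^2z_r)$, there is a constant $C$ with

$$
\begin{aligned}
z_{r+1}&\ge(1+\gamma\varphi)z_r+\gamma p(Z_r-z_r)-C\gamma^2z_r,\\
Z_{r+1}&\le(1+\gamma\varphi)Z_r+C\gamma^2z_r.
\end{aligned}
$$

For small $\gamma$, the first line gives $z_{r+1}\ge(1+\gamma\varphi/2)z_r$. With $\Gamma_r=(1+\epsilon')z_r-Z_r\ge0$, the two lines together give

$$
\Gamma_{r+1}\ge(1+\gamma\varphi-\gamma p)\Gamma_r+\gamma(p\epsilon'-3C\gamma)z_r\ge0.
$$

Thus $\nu_{r+1}\in\mathcal C$, and the induction is complete.

Finally, for $t_r\le t<t_{r+1}$ we have $r>t/D$ and $\omega^t=z_r(v+o(1))$. Since $\omega^0=z_1(v+o(1))$, the stated growth follows from (c). ∎

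### G. Proof of Theorem 3

All second moments are finite, by induction on $t$. Substitute Lemma 4 into Lemma 3, solve for $E$, and use $\gamma L\le\eta/2$:

$$
LE\le\frac G4+\frac{5L\gamma\sigma}{\sqrt\eta}+\frac{\zeta_0}{8\sqrt{\eta T}}.\tag{12}
$$

By (5), smoothness and Assumption 3,

$$
\mathbb EF(\nu^{t+1})\le\mathbb EF(\nu^t)-\gamma\,\mathbb E\langle\nabla F(\nu^t),\nabla F(\omega^t)\rangle+\frac{L\gamma^2}2\Big(\mathbb E\|\nabla F(\omega^t)\|^2+\frac{\sigma^2}M\Big).
$$

The inner product is at least $\frac12\|\nabla F(\omega^t)\|^2-\frac{L^2}2\|\bar e^t\|^2$. Summing over $t$ gives

$$
(1-L\gamma)G^2\le\frac{2\Delta}{\gamma T}+\frac{L\gamma\sigma^2}M+L^2E^2.
$$

Now insert (12), using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $1-L\gamma-\frac3{16}\ge\frac34$. This proves the first bound. The second follows by taking

$$
\gamma=\min\bigg\{\frac\eta{2L},\ \sqrt{\frac{M\Delta}{L\sigma^2T}},\ \Big(\frac{\eta\Delta}{L^2\sigma^2T}\Big)^{1/3}\bigg\}.\qquad∎
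$$

## VI. A two-worker example

Theorem 2 uses many workers in order to reach the exact threshold. Failure itself needs only two workers and two coordinates. In place of experiments, we give an example that can be checked by hand.

**Proposition 1.** *Let $D\ge2$, let $M$ be even, let $d\ge2k$, and let $\alpha_1=\dots=\alpha_D>0$. There are deterministic smooth losses with bounded gradients, for which $F$ attains its minimum, such that the following holds. For every sufficiently small $\gamma$, the original SASG started at $0$ has $F(\omega^t)\to\infty$, and $\|\nabla F(\omega^t)\|$ is bounded below by a positive constant independent of $t$ and $\gamma$.*

*Proof.* It suffices to treat $M=d=2$, $k=1$ and $\theta_j=0.55/D$. The general case follows by duplicating the workers, summing $k$ copies of the losses on disjoint coordinate pairs, adding unused coordinates, and rescaling.

Let $\psi$ be smooth and convex, zero on $[-1,\infty)$, and of slope $-1$ on $(-\infty,-2]$. With $\epsilon=10^{-3}$, set

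$$
f_1(x)=3x_1-2x_2+\epsilon^2\sin(x_1/\epsilon)-\epsilon^2\cos(x_2/\epsilon)+\psi(x_1)+\psi(x_2),
$$

and $f_2(x_1,x_2)=f_1(x_2,x_1)$. The gradients are bounded and Lipschitz, and $F$ is coercive. For $z\ge-1$,

$$
\nabla f_1(z,z)=(3,-2)+\epsilon\big(\cos(z/\epsilon),\sin(z/\epsilon)\big).
$$

While the iterates stay on this ray, worker 1 alternates between its two coordinates, whatever the schedule. Its messages have values $\gamma q$ with $q=3,-4,6,-4,6,\dots$, up to relative error $\epsilon$. Worker 2 sends the mirror images. So the iterates keep the form $(z_t,z_t)$, and each use of a message changes $z_t$ by $-\gamma q/2$.

Let $S$ be the mean of $q^2$ over the last $D$ iterations, counting zeros before time $0$. Rule (3) becomes

$$
\big(1+\mathcal O(\gamma^2)\big)\,\tau^2q^2\le1.1\,S.
$$

Each comparison below has a margin that absorbs the errors.

- The first message is replaced at once, because $9>9.9/D$.
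- Inductively, no two consecutive iterations use the value $6$, so $S\le30$. Since $36>33$, each message of value $6$ is replaced at once.
- A message of value $-4$ is used at most twice, because $64>33$.
- For $t>D$ we have $S\ge16$. Since $16<17.6$, each later message of value $-4$ is used exactly twice.

After at most $D+3$ iterations, the applied values therefore cycle through $6,-4,-4$. Each cycle raises $z_t$ by at least $0.99\gamma$. Thus $z_t\ge-\mathcal O(D\gamma)>-1$ throughout, and $z_t\to\infty$. Along the run, each entry of $\nabla F$ is within $\epsilon$ of $1/2$. ∎

The two-worker instance satisfies Assumptions 1–3 of [1]. It also meets the restriction on the weights that arises in the proof of [1, Theorem 1], namely $8\bar\gamma^2\sum_j\theta_j<1$ with $\bar\gamma\le1/4$. The claimed $\mathcal O(1/\sqrt T)$ bound fails on it. The proposition includes the sizes $M=D=10$ and $k/d=1\%$ used in [1].

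## VII. Conclusion

Replaying an error-compensated sparse message reweights each worker's coordinates by factors between $1$ and the replay gain $R$. For small learning rates, this is stable on every strongly convex problem with $(\sqrt R-1)(\sqrt\kappa-1)<2$, and it can cause exponential divergence as soon as the inequality is reversed. Recording replays in the buffer, damping the messages and using zero-sum control variates give convergence without any change to the server.

The threshold is sharp over all numbers of workers and all dimensions. We have not determined the behavior at equality, or the possibly larger threshold for fixed $M$ and $k/d$.
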